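\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Error Bound for Variational Neural Transport]
{A Short Proof of the Error Bound for Variational Neural Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the total error bound of Li and Liu for a neural
particle method for aggregation-diffusion equations. The approximation error
is obtained by integrating one scalar identity, for the logarithm of a
density ratio, along characteristics. The sampling and time-stepping errors
are obtained by writing the loss as a cubic form in the law of the initial
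particles. This also removes the factor $N_pN_t$ from the logarithm in the
Monte Carlo term. The original proof uses a Lipschitz condition that its
theorem does not list. We state this condition, and show by an example that
the bound is false if it is omitted.
\end{abstract}

\maketitle

\section{Introduction}

Consider, on a bounded domain $\Omega\subset\mathbb R^d$, the
aggregation-diffusion equation
\begin{equation}\label{pde}
\begin{cases}
\partial_t\rho=\nabla\cdot(\rho\nabla\mu[\rho]), & x\in\Omega,\quad 0<t\le T,\\
\rho(0,x)=\rho_0(x), & x\in\Omega,\\
\rho\nabla\mu[\rho]\cdot\mathbf n=0, & x\in\partial\Omega,\quad 0<t\le T,
\end{cases}
\end{equation}
with chemical potential $\mu[\rho]=\log\rho+V+W*\rho$. It describes a mass
$M=\int_\Omega\rho_0\,dx$ that diffuses in a confining potential $V$ and
interacts with itself through $W$.

One way to solve \eqref{pde} without a mesh is to transport $\rho_0$ by a
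neural velocity field, and to train this field to match $-\nabla\mu$ of the
transported density. Shen et al.\ \cite{Shen22} proposed such a loss for the
Fokker--Planck equation. Shen and Wang \cite{SW23} extended it to
McKean--Vlasov equations and wrote it as an integral over initial positions.
For Coulomb and Biot--Savart kernels on the torus, they also showed that a
$W^{2,\infty}$ velocity error $\epsilon$ gives a loss
$O(\epsilon^2\log^2(1/\epsilon))$ \cite[Theorem~4]{SW23}. Zhou, Osher and Li
\cite{ZOL25} computed the Fokker--Planck loss by advancing positions and
scores together with Euler's method.

Li and Liu \cite{LL26} carried this scheme over to aggregation-diffusion
equations. Their main result \cite[Theorem~5.2]{LL26} bounds the population
loss of the trained network by approximation, optimization, sampling and
time-discretization errors. Theirs is the only proof known to us. We keep
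their error decomposition and replace both estimates on which it rests.
\begin{itemize}
\item \textbf{Approximation error.} The proof in \cite{LL26} needs a weighted
energy estimate for the score error, a second energy estimate for the density
error, and an upper bound on the transported density. Here both errors are
read off from one explicit formula for the logarithm of the density ratio.
There is no energy estimate and no integration by parts.
\item \textbf{Sampling and discretization errors.} The proof in \cite{LL26}
applies Hoeffding's inequality at every time step and again, conditionally,
to the force on every particle. It then takes union bounds and adds a
quadrature estimate. Here the whole loss is one average over triples of
initial points, and a concentration inequality is applied to it once. The
empirical force is never compared with the mean-field force.
\end{itemize}

The tools are classical. The evolution of a log-density ratio along a flow
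follows from Liouville's formula, and is used for density ratio estimation in
\cite{Antipov26}. Averages over all tuples of a sample are known as
V-statistics, and exponential bounds for them go back to Hoeffding
\cite{Hoeffding63}. Treating a particle loss by a bias estimate followed by
McDiarmid's inequality \cite{McDiarmid89} is also familiar in the mean-field
theory of neural networks; see \cite[Proposition~D.1]{TR20}. Our contribution
is to observe that these tools suffice. Beyond calculus and basic facts about
flows of ODEs, McDiarmid's inequality is the only result we use without
proof.

Sections~\ref{sec:var} and~\ref{sec:disc} define the continuous and discrete
losses. Section~\ref{sec:err} states the theorem and deduces it from two
lemmas, which are proved in Appendix~\ref{app:proofs}.
Appendix~\ref{app:ex} contains an example concerning the hypotheses, and is
not part of the proof.

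\medskip
\noindent\textbf{Notation and Function Spaces.}
The domain $\Omega$ has Lipschitz boundary, so $W^{1,\infty}(\Omega)$ is the
space of Lipschitz functions on $\overline\Omega$. Gradients are taken in
$x$, $(\nabla v)_{ij}=\partial_jv_i$, matrices carry the operator norm, and
convolutions are over $\Omega$. We write $\nu=\rho_0\,dx/M$ for the law of an
initial particle.

\section{Variational Formulation}\label{sec:var}

Let $\rho^*$ be the solution of \eqref{pde}, and set
\[
s^*=\nabla\log\rho^*,\qquad v^*=-\nabla\mu[\rho^*].
\]
Let $\{v_\theta\}$ be a class of velocity fields, with the regularity
specified in Assumption~\ref{ass} below. As in \cite{LL26}, they obey the
no-flux constraint $v_\theta\cdot\mathbf n=0$. The flow $a\mapsto x_t(a)$ of
$v_\theta$ therefore maps $\Omega$ onto itself. The transported density is
$\rho_\theta(t,\cdot)=(x_t)_\#\rho_0$, and the population loss is
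\begin{equation}\label{LS}
L_S(\theta)=\int_0^T\!\!\int_\Omega
\bigl|v_\theta+\nabla\mu[\rho_\theta]\bigr|^2\rho_\theta\,dx\,dt .
\end{equation}

Along a particle path, Liouville's formula reads
\begin{equation}\label{liouville}
\log\rho_\theta(t,x_t(a))=\log\rho_0(a)
-\int_0^t(\nabla\cdot v_\theta)(\tau,x_\tau(a))\,d\tau .
\end{equation}
Put $s_t=(\nabla\log\rho_\theta)(t,x_t)$ and $J_t=\partial x_t/\partial a$.
Differentiating \eqref{liouville} in $a$ and then in $t$ gives
$\frac{d}{dt}(J_t^\top s_t)=-J_t^\top\nabla(\nabla\cdot v_\theta)$. Since
$\dot J_t=(\nabla v_\theta)J_t$ and $J_t$ is invertible, the pair
$z_t=(x_t,s_t)$ solves the known system \cite{Shen22}
\begin{equation}\label{ode}
\dot z_t=f(t,z_t),\qquad z_0(a)=(a,\nabla\log\rho_0(a)),
\end{equation}
where
\[
f(t,x,s)=\bigl(v_\theta(t,x),\;
-\nabla v_\theta(t,x)^\top s-\nabla(\nabla\cdot v_\theta)(t,x)\bigr).
\]

\section{Neural/Particle Discretization}\label{sec:disc}

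Let $\Delta t=T/N_t$ and $t_j=j\Delta t$. Euler's method for \eqref{ode}
defines $\hat z_j(a)=(\hat x_j(a),\hat s_j(a))$ by
\[
\hat z_{j+1}=\hat z_j+\Delta t\,f(t_j,\hat z_j),\qquad \hat z_0=z_0 .
\]
For two states $z=(x,s)$ and $z'=(x',s')$, define the pair residual
\[
r(t,z,z')=v_\theta(t,x)+s+\nabla V(x)+M\nabla W(x-x').
\]
Given a batch $a_1,\dots,a_{N_p}$ of independent samples from $\nu$, the
discrete loss \cite[(4.2)]{LL26} is
\begin{equation}\label{LD}
L_D(\theta)=\frac{M}{N_p}\sum_{n=1}^{N_p}\sum_{j=0}^{N_t-1}
\biggl|\frac1{N_p}\sum_{m=1}^{N_p}
r\bigl(t_j,\hat z_j(a_n),\hat z_j(a_m)\bigr)\biggr|^2\Delta t .
\end{equation}
The only change from the formula in \cite{LL26} is that the three local terms
are written inside the average over $m$.

\section{Error Analysis}\label{sec:err}

Let $\theta_S$ and $\theta_D$ minimize $L_S$ and $L_D$, let $\theta_k$ be the
output of $k$ training steps, and set
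\[
\varepsilon_{\rm opt}=L_D(\theta_k)-L_D(\theta_D).
\]
As in \cite[Section~5]{LL26}, the batch in \eqref{LD} is independent of the
training run, and hence of $\theta_k$.

For \eqref{LD} to make sense, the coefficients must be defined wherever the
scheme evaluates them. The bounds below are accordingly understood for $x$ in
a set $D\supset\overline\Omega$ containing the Euler positions, and on $D-D$
for $\nabla W$. If the Euler positions stay in $\overline\Omega$, take
$D=\overline\Omega$.

\begin{assumption}\label{ass}
The solution $\rho^*$ is smooth and strictly positive on
$[0,T]\times\overline\Omega$. There is a constant $K$ such that, for
$\theta=\theta_S$ and $\theta=\theta_k$:
\begin{itemize}
\item[(i)] $\nabla V$ and $\nabla W$ are bounded by $K$ and $K$-Lipschitz;
\item[(ii)] $v_\theta$, $\nabla v_\theta$ and $\nabla(\nabla\cdot v_\theta)$
are bounded by $K$, and $v_\theta$ is $K$-Lipschitz in $(t,x)$;
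\item[(iii)] $\nabla v_\theta$ and $\nabla(\nabla\cdot v_\theta)$ are
$K$-Lipschitz in $(t,x)$.
\end{itemize}
\end{assumption}

From now on $C$, $C_S$ and $C_{\rm MD}$ depend only on $K$, $M$, $T$, $d$ and
$\sup_t\|s^*(t,\cdot)\|_{W^{1,\infty}(\Omega)}$. In particular, they are
independent of $\theta$, $N_p$, $\Delta t$ and the failure probability
$\delta$.

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, for every $\delta\in(0,1)$, with probability at
least $1-\delta$,
\begin{equation}\label{bound}
\begin{aligned}
L_S(\theta_k)\le{}& C_S\int_0^T
\|v_{\theta_S}(t,\cdot)-v^*(t,\cdot)\|_{W^{2,\infty}(\Omega)}^2\,dt
+\varepsilon_{\rm opt}\\
&+C_{\rm MD}\Biggl(\sqrt{\frac{\log(2/\delta)}{N_p}}+\Delta t\Biggr).
\end{aligned}
\end{equation}
The bound also holds with $\log(N_pN_t/\delta)$ in place of $\log(2/\delta)$,
which is the estimate of \cite[Theorem~5.2]{LL26}.
\end{theorem}

\begin{remark}[Scope of the hypotheses]
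Conditions (i) and (ii) are those of \cite[Assumption~5.1]{LL26}. Condition
(iii) is not listed there, but the proof in \cite{LL26} uses it. The Euler
consistency lemma \cite[Lemma~A.4]{LL26} assumes that $f$ is Lipschitz in
$(x,s)$, and its proof invokes the corresponding time regularity of the
coefficients of the score equation. Appendix~\ref{app:ex} shows that both
forms of the bound are false under (i) and (ii) alone.
\end{remark}

The first lemma controls the approximation error.

\begin{lemma}\label{lem:app}
If $v_\theta$ satisfies the bounds in Assumption~\ref{ass}, then
\[
L_S(\theta)\le C_S\int_0^T
\|v_\theta(t,\cdot)-v^*(t,\cdot)\|^2_{W^{2,\infty}(\Omega)}\,dt .
\]
\end{lemma}

The second controls the sampling and discretization errors.

\begin{lemma}\label{lem:md}
Fix $\theta$ such that $v_\theta$ satisfies the bounds in
Assumption~\ref{ass}. For every $\delta\in(0,1)$, with probability at least
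$1-\delta$,
\[
|L_D(\theta)-L_S(\theta)|\le
C\Biggl(\sqrt{\frac{\log(2/\delta)}{N_p}}+\Delta t\Biggr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Condition on $\theta_k$, which does not change the law of the batch. Apply
Lemma~\ref{lem:md} to $\theta_k$ and to $\theta_S$, each with failure
probability $\delta/2$, and let $\eta$ be the resulting bound. With
probability at least $1-\delta$,
\[
L_S(\theta_k)\le L_D(\theta_k)+\eta
\le L_D(\theta_S)+\varepsilon_{\rm opt}+\eta
\le L_S(\theta_S)+\varepsilon_{\rm opt}+2\eta,
\]
where the middle step uses $L_D(\theta_D)\le L_D(\theta_S)$.
Lemma~\ref{lem:app} and $\log(4/\delta)\le2\log(2/\delta)$ now give
\eqref{bound}. The last assertion is immediate if $N_pN_t\ge2$. Otherwise
$N_p=1$ and $\Delta t=T$, and we use
$\sqrt{\log(2/\delta)}\le\sqrt{\log(1/\delta)}+\Delta t/T$ and enlarge
$C_{\rm MD}$.
\end{proof}

\section{Conclusion and Outlook}

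The error bound of Li and Liu follows from a formula for
$\log(\rho_\theta/\rho^*)$, the convergence of Euler's method, and a count of
triples. Like the original, Theorem~\ref{main} concerns linear diffusion,
Lipschitz forces and an independent evaluation batch, and it leaves
$\varepsilon_{\rm opt}$ unestimated. Singular kernels and porous-medium
diffusion would need further arguments.

\appendix

\section{Technical Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:app}]
We may assume that the right-hand side is finite. Put $e=v_\theta-v^*$ and
$u=\log(\rho_\theta/\rho^*)$. Since $v^*=-\nabla\mu[\rho^*]$,
\begin{equation}\label{res}
v_\theta+\nabla\mu[\rho_\theta]=e+\nabla u+\nabla W*(\rho_\theta-\rho^*).
\end{equation}
The mean value theorem gives
$|\rho_\theta-\rho^*|\le(\rho_\theta+\rho^*)|u|$. Both densities have mass
$M$, so the last term of \eqref{res} is bounded by $2KM\|u(t)\|_{L^\infty}$.
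It remains to bound $u$ in $W^{1,\infty}$.

Equation \eqref{pde} says that
$\partial_t\log\rho^*=-\nabla\cdot v^*-v^*\cdot s^*$. Together with
\eqref{liouville}, this gives
\[
\frac{d}{dt}u(t,x_t)=-g(t,x_t),\qquad g:=\nabla\cdot e+e\cdot s^* .
\]
As $u(0,\cdot)=0$,
\[
u(t,\cdot)=-\int_0^t g\bigl(\tau,\,x_\tau\circ x_t^{-1}\bigr)\,d\tau .
\]
The flow map $x_\tau\circ x_t^{-1}$ has Jacobian matrix of norm at most
$e^{KT}$, because $|\nabla v_\theta|\le K$. Hence
\[
\|u(t)\|_{W^{1,\infty}}\le C\int_0^T\|g(\tau)\|_{W^{1,\infty}}\,d\tau
\le C\int_0^T\|e(\tau)\|_{W^{2,\infty}}\,d\tau .
\]
By \eqref{res} and the Cauchy--Schwarz inequality,
\[
\bigl|v_\theta+\nabla\mu[\rho_\theta]\bigr|^2(t,x)
\le C\|e(t)\|_{L^\infty}^2+C\int_0^T\|e(\tau)\|^2_{W^{2,\infty}}\,d\tau .
\]
Integrating against $\rho_\theta\,dx\,dt$ proves the lemma.
\end{proof}

We next use McDiarmid's inequality \cite[Lemma~1.2]{McDiarmid89} in the
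following form. Let $U$ be a measurable function of $N$ independent random
variables, and suppose that changing any one of them changes $U$ by at most
$\gamma$. Then, with probability at least $1-\delta$,
\begin{equation}\label{mcd}
|U-\mathbb EU|\le\gamma\sqrt{\tfrac12N\log(2/\delta)} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:md}]
Write $N=N_p$ and $h=\Delta t$.

\smallskip
\noindent\textbf{Step 1. Euler's method.}
The score component of $f$ is bounded by $K(1+|s|)$. Thus $1+|s_t|$ and
$1+|\hat s_j|$ are both at most
$S:=(1+\sup|\nabla\log\rho_0|)e^{KT}$. For $t\in[0,T]$ and states in
$D\times\{|s|\le S\}$, Assumption~\ref{ass} makes $f$ and $r$ bounded by
$\Lambda$ and $\Lambda$-Lipschitz in all their arguments, for some
$\Lambda=\Lambda(K,M,S)$.

For $t\in[t_j,t_{j+1}]$ we have $|z_t-z_{t_j}|\le\Lambda h$. The error
$E_j=|z_{t_j}-\hat z_j|$ therefore satisfies $E_0=0$ and
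\[
E_{j+1}\le E_j+\int_{t_j}^{t_{j+1}}|f(t,z_t)-f(t_j,\hat z_j)|\,dt
\le(1+\Lambda h)E_j+\Lambda(1+\Lambda)h^2 ,
\]
so that $E_j\le(1+\Lambda)e^{\Lambda T}h$. For $a,b\in\Omega$ and
$t\in[t_j,t_{j+1})$, set
\[
R(t,a,b)=r(t,z_t(a),z_t(b)),\qquad
\hat R(t,a,b)=r(t_j,\hat z_j(a),\hat z_j(b)).
\]
The preceding bounds give
\begin{equation}\label{RR}
|R|\le\Lambda,\qquad|\hat R|\le\Lambda,\qquad|R-\hat R|\le Ch .
\end{equation}

\smallskip
\noindent\textbf{Step 2. Expanding the square.}
Define
\[
\kappa(a,b,c)=M\int_0^TR(t,a,b)\cdot R(t,a,c)\,dt,\qquad
U=\frac1{N^3}\sum_{n,m,l=1}^N\kappa(a_n,a_m,a_l).
\]
Then $|\kappa|\le B:=MT\Lambda^2$. Since
$\rho_\theta(t,x)\,dx=M\,(x_t)_\#\nu$, changing variables in \eqref{LS} and
in the convolution gives
\[
L_S(\theta)=M\int_0^T\!\!\int\Bigl|\int R(t,a,b)\,\nu(db)\Bigr|^2\nu(da)\,dt
=\int\kappa\,d\nu^{\otimes3}.
\]
Expanding the square in \eqref{LD} shows that $L_D(\theta)$ is exactly $U$
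with $\hat R$ in place of $R$. By \eqref{RR}, $|L_D(\theta)-U|\le Ch$ for
every batch.

\smallskip
\noindent\textbf{Step 3. Counting triples.}
If $n,m,l$ are distinct, then $\mathbb E\,\kappa(a_n,a_m,a_l)=L_S(\theta)$.
At most $3N^2$ triples have a repeated index, so
$|\mathbb EU-L_S(\theta)|\le6B/N$. Likewise, at most $3N^2$ triples contain a
given index, so changing one sample changes $U$ by at most $6B/N$. By
\eqref{mcd}, with probability at least $1-\delta$,
\[
|L_D(\theta)-L_S(\theta)|
\le Ch+\frac{6B}{N}+6B\sqrt{\frac{\log(2/\delta)}{2N}} .
\]
The middle term is at most twice the last, and the lemma follows.
\end{proof}

\section{Condition (iii) Cannot Be Omitted}\label{app:ex}

Take $\Omega=(0,\pi)$, $T=1$, $V=W=0$ and $\rho^*\equiv1/\pi$, so that
$v^*=0$. Let the class consist of the zero field and the fields
\[
v_m(t,x)=m^{-3}\varphi(m^3t)\sin(mx),\qquad
\varphi(\tau)=1-\cos2\pi\tau,\qquad m=1,2,\dots
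\]
Each $v_m$ is a network with three sine neurons and vanishes on
$\partial\Omega$. Conditions (i) and (ii) hold with $K$ independent of $m$,
and so does the spatial part of (iii). The zero field has $L_S=0$, so the
approximation term in \eqref{bound} vanishes.

Choose $\Delta t=m^{-3}$. Then $v_m(t_j,\cdot)\equiv0$ for all $j$, so
$\hat z_j(a)=(a,0)$ and $L_D(v_m)=0$ for every batch. Gradient training
started at this global minimizer stays there. We may thus take
$v_{\theta_k}=v_m$, and then $\varepsilon_{\rm opt}=0$.

The exact score satisfies $s_0=0$ and
\[
\dot s_t=\varphi(m^3t)\bigl(m^{-1}\sin(mx_t)-m^{-2}\cos(mx_t)\,s_t\bigr),
\]
so $s_t=O(m^{-1})$. Since $|x_t-a|\le2m^{-3}$ and
$\int_0^t\varphi(m^3\tau)\,d\tau=t+O(m^{-3})$, integration gives
$s_t=m^{-1}t\sin(ma)+O(m^{-3})$, uniformly in $t$ and $a$. Therefore
\[
L_S(v_m)=\frac1\pi\int_0^1\!\!\int_0^\pi|v_m(t,x_t)+s_t|^2\,da\,dt
=\frac1{6m^2}+O(m^{-4}).
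\]
With $N_p=m^6$ and $\delta=1/2$, the right-hand side of either form of
\eqref{bound} is $O(m^{-3}\sqrt{\log m})$. For any constants independent of
$\theta$, $N_p$ and $\Delta t$, the bound thus fails on every batch once $m$
is large.

\end{document}
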